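# The Missing Piece Syndrome with Impatient Peers: An Equilibrium Threshold for Large Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajek and Zhu showed that a file-sharing swarm with random contacts, whose peers leave on completion, is unstable when peers arrive faster than the seed uploads pieces. Their peers wait forever. We give each peer an exponential patience with mean $\kappa$ ideal download times and study the equilibrium when the number of pieces $K$ is large. There is a threshold at $\kappa=K$, up to logarithmic factors. If $\kappa\ge K(\ln K)^3$, then at all sufficiently high arrival rates every useful piece selection policy has throughput at most twice the seed rate. If $\kappa$ lies between a large constant and $K/(\ln K)^4$, then random useful selection serves all but a fraction $2/\kappa$ of the peers, with mean sojourn time at most $1+o(1)$ ideal download times. This second statement requires the arrival rate to be at least the contact rate and the seed rate, and it allows a seed that is exponentially slow in the swarm size, with a small enough exponent.

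## I. Introduction

A swarming protocol such as BitTorrent [1] cuts a file into pieces, which the downloading peers pass among themselves. Each arrival brings upload capacity as well as demand, so one hopes that a slow seed can support any arrival rate.

Hajek and Zhu [2] showed that this hope fails in the basic stochastic model. If peers arrive at rate $\lambda$ and the seed uploads pieces at rate $U_s<\lambda$, the population tends to infinity. The cause is the *missing piece syndrome*. A *one club* forms, consisting of peers who lack only one common piece, and whoever obtains that piece leaves too soon to spread it. No choice among useful pieces prevents this. Yet measured swarms often work very well [3], and it is natural to ask when the syndrome describes the long-run behavior of a swarm.

One assumption behind the theorem is that a peer never gives up, although real users abort stalled downloads [4]. This paper keeps the protocol of [2] and lets each peer abandon at a small constant rate. The process then always has an equilibrium, but that alone says little: the equilibrium could be a large one club from which nearly everyone leaves without the file. The question is whether the equilibrium throughput is of the order of $U_s$ or close to $\lambda$.

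The main result answers this for files with a large number $K$ of pieces. Let $\kappa$ be the mean patience, in units of the time needed to download the file at full speed.

- If $\kappa\ge K(\ln K)^3$ and $\lambda$ is large enough, the equilibrium is a one club and the throughput is at most $2U_s$, for every useful piece selection policy.
- If $C\le\kappa\le K/(\ln K)^4$, where $C$ is a large constant, and pieces are selected at random, then in equilibrium all pieces are plentiful and downloads run at essentially full speed. Here $\lambda$ must be at least the contact rate and the seed rate, and the seed rate must exceed an exponentially small lower bound.

Thus, under random selection, the syndrome governs the equilibrium only when peers will wait roughly $K$ times as long as a download should take. For instance, with $\kappa=\sqrt K$ the swarm loses a fraction $O(K^{-1/2})$ of its peers and serves the rest, however high the arrival rate.

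Section II gives the model and the main proposition, which is proved in Sections III and IV using two lemmas from the appendix. Section V treats other selection policies, network coding, and a variant in which abandoning peers return and nobody is lost.

The instability was found independently, for two pieces, by Norros et al. [5]. Most rigorous remedies change what peers do. Peers may dwell after completion [6], or some useful transfers may be withheld [7]–[10]. For one such protocol, Khan et al. [10] bound the mean sojourn time, uniformly in $\lambda$, by a polynomial of degree six in $K$. Massoulié and Vojnović [11] obtained asymptotically optimal sojourn times at the rest point of a fluid model in which every newcomer is given a piece. In the present paper newcomers are empty, nothing is withheld, and the bounds concern the equilibrium of the stochastic system.

The constant abandonment rate is taken from Qiu and Srikant [12], whose fluid model does not track pieces. Zhu and Hajek [6] point out that an unstable swarm may behave well for a long time. The closest work is that of de Souza e Silva et al. [13]. For small closed swarms they compute numerically the times to enter and leave the one club, and they observe that throughput rises and then falls with the population. Deciding between two long-lived regimes by comparing exit probabilities is a classical idea [14]. Two observations are borrowed from [2]: a peer with more pieces is always useful to a peer with fewer, and a holder of a rare piece is worth as many uploads as it has pieces left to collect.

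## II. Model formulation and main result

The parameters are an integer $K$ and positive constants $\lambda,\mu,U_s,\theta$. Setting $\theta=0$ gives the model of [2].

- The pieces form the set $\mathcal F=\{1,\dots,K\}$. The *type* of a peer is the proper subset of $\mathcal F$ that it holds. The state $\mathbf x$ lists the number of peers of each type, and $n$ is the total.
- Empty peers arrive in a Poisson process of rate $\lambda$.
- At rate $\mu$, each peer $A$ contacts a peer $B$ drawn uniformly from all $n$ peers. We use the same letter for a peer and its type. If $B\not\subset A$, then $B$ is *useful* to $A$, and $A$ instantly receives one piece of $B\setminus A$.
- At rate $U_s$, the seed gives a uniformly drawn peer one piece that it lacks.
- A peer leaves as soon as it has all $K$ pieces. It also abandons at rate $\theta$.

A *useful policy* is any rule for choosing the transferred piece. It may be randomized and may depend on the two types and on $\mathbf x$. Under *random useful selection* the choice is uniform.

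Put
$$N=\frac{\lambda K}{\mu},\qquad \kappa=\frac{\mu}{\theta K}.$$
Thus $N$ is the size of a swarm running at full speed. The population is dominated by an $M/M/\infty$ queue with mean $\lambda/\theta=\kappa N$. Hence there is a unique equilibrium distribution $\pi$, and under it $n$ is dominated by a Poisson variable with mean $\kappa N$. The mean sojourn time $\bar T$ and the *throughput* $\Gamma$, which is the rate of completed downloads, satisfy
$$\bar T=E_\pi[n]/\lambda,\qquad \Gamma=\lambda(1-\theta\bar T).$$

**Proposition II.1.** *There are absolute constants $C,c>0$ such that the following hold for all $K\ge C$.*

*(i) Suppose $\kappa\ge K(\ln K)^3$, and fix $K,\kappa,\mu,U_s$. For all sufficiently large $\lambda$, every useful policy has $\Gamma\le 2U_s$.*

*(ii) Suppose $C\le\kappa\le K/(\ln K)^4$, $\lambda\ge\mu$, and $\mu e^{-cN}\le U_s\le\lambda$, and use random useful selection. With $\pi$-probability at least $1-e^{-cN}$, every piece is held by at least a fraction $c$ of the peers. Moreover,*
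$$\mu\bar T\le K+C\ln K+CK\sqrt{\frac{\ln K}{N}},\qquad \Gamma\ge\lambda\Big(1-\frac2\kappa\Big). \tag{1}$$

Since $N\ge K$ in (ii), the first bound is $K+O(\sqrt{K\ln K})$. It becomes $K+O(\ln K)$ for large $\lambda$. The leading term is the best possible when $\kappa$ is large, because counting transfers gives $K\Gamma\le\mu\lambda\bar T+U_s$.

Here is the intuition. The swarm alternates between a healthy regime with about $N$ peers and a one club with about $\kappa N$ peers. A healthy swarm can be destroyed by a gap in the arrivals lasting about one download time, which has probability about $e^{-N}$. A one club can be destroyed by giving the rare piece to newcomers. Each of them releases about $K$ club members before leaving, so about $\kappa N/K$ unlikely transfers suffice. The equilibrium favors the regime that is harder to leave, and the two exponents cross near $\kappa=K$.

The difficulty in (ii) is that a bad state may have many rare pieces, and rescuing them all at once is too unlikely. We show instead that each piece, once rescued, sustains itself *whatever the other pieces do*. The pieces can then be treated one at a time.

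We end this section with notation and a lemma used in both proofs. Take $\mu=1$, $U_s\le\lambda$, and $K,\kappa$ large. The letters $c,C$ denote positive absolute constants that may change from line to line. Write:

- $m_A=K-|A|$, the number of pieces that $A$ lacks;
- $s_A$, the fraction of peers useful to $A$, which is its download rate from peers;
- $x_i$, the number of holders of piece $i$, together with $q_i=n-x_i$ and $p_i=x_i/n$;
- $Q^\pm Z(\mathbf x)=\sum_{\mathbf x'}Q(\mathbf x,\mathbf x')\,(Z(\mathbf x')-Z(\mathbf x))^\pm$, the upward and downward parts of the drift $QZ$ of a function $Z$, where $Q$ is the generator.

The total transition rate is at most $5\kappa N$ when $n\le2\kappa N$, and so is its equilibrium mean. Suppose $n\le 2\kappa N$ and a set of transitions has total rate $r$. The probability that the next transition lies in this set and occurs within unit time is at least
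$$r/(10\kappa N). \tag{2}$$
To *force* a transition is to require this event.

A *block* is a time interval of length $L=101\ln K$. A *class* is a nonempty family of types closed under taking subsets. A peer whose type is in the class is a *member* and has weight $K+m_A$. Other peers, including departed ones, have weight zero. If there are $y$ members, with total weight $W$, then $Ky\le W\le2Ky$. An arrival adds $2K$ to $W$, and nothing else increases it. The class is *$\xi$-supported* if each member has at least $\xi$ peers useful to it.

**Lemma II.2.** *Use any useful policy, allowing $U_s=0$, and suppose $y(0)\ge\xi\ge\max\{1,2\lambda L\}$. Outside an event of probability at most $e^{-\xi/100}+e^{-\lambda L/3}$, at most $2\lambda L$ peers arrive in $[0,L]$, and either $\xi$-support fails at some time in $[0,L]$ or*
$$W(L)\le W(0)-\tfrac1{10}\min\{y(0),K\xi\}+4NL. \tag{3}$$
*If arrivals are switched off, the term $4NL$ may be omitted.*

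**Proof.** More than $2\lambda L$ peers arrive with probability at most $e^{-\lambda L/3}$. Otherwise arrivals add at most $4NL$ to $W$.

Write $y=y(0)$ and $\Delta=\min\{y,K\xi\}/10$. Let $\zeta$ be the first time that support fails, or more than $2\lambda L$ peers have arrived, or the initial members have lost weight at least $\Delta$. It suffices to show $P\{\zeta>L\}\le e^{-\xi/100}$. Before $\zeta$ there are at most $2y$ members. Fewer than $y/10$ initial members have changed type or left, and fewer than $\xi/10$ of them have ceased to be members.

Let $k$ be a median of the numbers of pieces held by members at time zero. Let $h$ be the current number of members with more than $k$ pieces, and $o$ the current number of nonmembers. All these $h+o$ peers are useful to any member $A$ with at most $k$ pieces. Since $\xi+h\le3y$,
$$s_A\ge\frac{\max\{\xi,h+o\}}{2y+o}\ge\frac{\xi+h+o}{2(3y+o)}\ge\frac{\xi+h}{6y}.$$

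If at least $y/4$ initial members start with more than $k$ pieces, let $G$ consist of those starting with at most $k$. Otherwise let $G$ consist of those starting with exactly $k$. In both cases $|G|\ge y/4$.

Let $u(t)$ count the peers of $G$ whose first change was a download from a peer. Before $\zeta$ we have $u<\Delta$ and $h\ge u-\xi/10$. In the first case this holds because $h\ge3y/20$. In the second it holds because every counted peer that is still a member contributes to $h$. At least $3y/20$ peers of $G$ are unchanged, so $u$ has intensity at least $(0.9\xi+u)/40\ge(\xi+u)/50$. Lemma VI.1(b) finishes the proof. ∎

## III. Proof of collapse if $\kappa\ge K(\ln K)^3$

This section proves Proposition II.1(i). Limits are taken as $\lambda\to\infty$ with $K,\kappa,U_s$ fixed, and all estimates are uniform over useful policies. Set
$$\bar n=\kappa N,\qquad v=\frac{\bar n}{200K},\qquad \xi=\lceil100\lambda L\rceil .$$

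For a piece $j$, the *club* consists of the peers of type $\mathcal F\setminus\{j\}$. The remaining types form a class, with $y_j$ members and weight $W_j$. Put $S_j=\sum_{B\ni j}m_B$ and $Z_j=q_j-2S_j$, and define
$$\mathcal D_j=\{W_j\le Kv/2,\ Z_j\ge\bar n/3\},\qquad \mathcal E_j=\{W_j<Kv,\ Z_j>\bar n/5\}.$$
On $\mathcal E_j$ we have $y_j/n\le1/(40K)$ and $S_j\le\bar n/200$, and every peer outside the club has $s_A\ge0.9$.

**Lemma III.1.** *There is an absolute constant $c_1\in(0,1)$ with the following property. For large $\lambda$, the probability that the stationary process visits $\mathcal D_j$ and later leaves $\mathcal E_j$, both within $[0,T]$, is at most $10\bar nT e^{-c_1\bar n/K}$.*

**Proof.** Both $W_j$ and $Z_j$ have jumps of size at most $2K$. Consider a state in $\mathcal E_j$.

If $W_j>Kv/2$, then $y_j\ge v/4\ge 5N$. Hence $Q^-W_j\ge0.9y_j\ge4N=2Q^+W_j$.

If $Z_j<\bar n/3$, then $\theta q_j\le0.35\lambda$. A given peer receives piece $j$ at rate at most $(x_j+U_s)/n$. This lowers $Z_j$ by one if the peer is in the club, and by at most $2K$ otherwise. Therefore
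$$Q^-Z_j\le0.35\lambda+1.05(x_j+U_s),\qquad Q^+Z_j\ge\lambda+1.8x_j .$$
For large $\lambda$, $Q^+Z_j\ge1.5\,Q^-Z_j$. Apply Lemma VI.2(b) to $-W_j$ and to $Z_j$, from the first visit to $\mathcal D_j$ until the exit from $\mathcal E_j$. ∎

**Lemma III.2.** *There is $t_1=O(\lambda)$ such that, for large $\lambda$ and any initial state, the process enters $\bigcup_j\mathcal D_j\cup\{n>2\bar n\}$ by time $t_1$ with probability at least $\exp(-CNL\ln\kappa)$.*

**Proof.** We may stop if $n$ exceeds $2\bar n$. So (2) is available, and every class has weight at most $4K\bar n$. Note that $\xi/\bar n\ge\theta\ge\kappa^{-2}$. The number of blocks used below does not depend on $\lambda$, so the exceptional events of Lemma II.2 have total probability $o(1)$.

*Step 1: some piece becomes rare.* While every piece has at least $\xi$ holders, the class of all types is $\xi$-supported and $n\ge\xi$. By (3), each block that starts with $n\ge K\xi$ then lowers $W$ by at least $6NL$. So within time $\kappa K$, either some piece has fewer than $\xi$ holders or $n<K\xi$.

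In the latter case, require that nobody arrive during the next $\lceil20K\ln(2K)\rceil$ blocks. This has probability at least $e^{-CNL\ln K}$. While every piece has $\xi$ holders, each of these blocks multiplies $W$ by at most $1-1/(20K)$. That would take $W$ from below $2K^2\xi$ to below $K\xi$, giving $n<\xi$. Thus in either case some piece comes to have fewer than $\xi$ holders. Step 2 begins at the first such time.

*Step 2: the piece disappears.* Force its holders to abandon, and then force $20\xi$ arrivals. By (2), the probability is at least
$$\xi!\,\Big(\frac{\theta}{10\bar n}\Big)^{\xi}\Big(\frac\theta{10}\Big)^{20\xi}\ge e^{-C\xi\ln\kappa}.$$

*Step 3: a club forms.* Choose a peer and force it to download from other peers until it has every piece present in the swarm. Then force the seed to serve it until it has $K-1$ pieces. These at most $K$ transitions have probability $e^{-O(\ln\lambda)}$. The piece $j$ that it still lacks has no holders, and the club for $j$ is nonempty.

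Suppose the club has size $z<10\xi$, and choose $z$ peers outside it. In one round, force each chosen peer that is not yet in the club to download once from the club, in any order. When $r$ of them remain in the round, the desired transitions have rate at least $rz/(2\bar n)$. A round therefore has probability at least
$$\prod_{r=1}^z\frac{rz}{20\bar n^2}\ge\Big(\frac z{8\bar n}\Big)^{2z}.$$
After at most $K$ rounds the club has doubled. Repeat until it has at least $10\xi$ peers. Summing the exponents over the doublings shows that the probability is at least $e^{-CK\xi\ln\kappa}$.

*Step 4: the club grows.* Let $t_*=L\lfloor\kappa K/L\rfloor\le1/\theta$, and require the seed's clock to be silent for time $t_*$. The probability of this does not depend on $\lambda$. Piece $j$ stays absent, so peers leave only by abandoning. With probability $1-o(1)$, at least $\xi$ club peers stay throughout, and at least $\bar n/2$ of the new arrivals are present at the end. Then $Z_j=n\ge\bar n/2$ at the end, and the class outside the club is $\xi$-supported throughout.

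A block that starts with $y_j\ge K\xi$ lowers $W_j$ by at least $6NL$. Any other block ends with $W_j\le2K^2\xi+4NL\le3K^2\xi$. There are more than $4K\bar n/(6NL)$ blocks, so at the end $W_j\le3K^2\xi\le Kv/2$. The state is in $\mathcal D_j$.

Since $K\xi\le101NL$, multiplying the probabilities proves the lemma. ∎

We now complete the proof. Because $\kappa\ge K(\ln K)^3$, we have $NL\ln\kappa\le C\bar n/(K\ln K)$. For large $K$, the probability in Lemma III.2 is therefore at least $e^{-c_1\bar n/(4K)}$.

Run the stationary process up to time $T=e^{c_1\bar n/(2K)}$. By the Poisson bound on $n$, the probability that $n$ exceeds $2\bar n$ during this time is at most $(T+1)e^{-c\bar n}$. Apply Lemma III.2 on successive intervals of length $t_1$, and then apply Lemma III.1. The state at time $T$ has law $\pi$, so with $\mathcal E=\bigcup_j\mathcal E_j$ we obtain
$$\pi(\mathcal E^c)\le e^{-c\bar n/K}.$$
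By Cauchy–Schwarz, the set $\mathcal E^c$ contributes $o(1)$ to the mean of any quantity bounded by a polynomial in $n$ and $\lambda$.

On $\mathcal E_j$, downloads from peers complete club members at rate at most $x_j$. Any other peer that can complete is a holder of $j$. The completion rate is thus at most $U_s+2x_j$.

To bound $x_j$, use $E_\pi[Qf]=0$ for the bounded function $f=S_j\mathbf 1_{\mathcal E_j}$. On $\mathcal E_j$,
$$Qf\le QS_j\le-0.9x_j+K(x_j+U_s)\frac{y_j}{n}\le-0.8x_j+\frac{U_s}{40}.$$
The sets $\mathcal E_l$ are disjoint and no single transition joins two of them, so $Qf=0$ on $\mathcal E\setminus\mathcal E_j$. Hence $E_\pi[x_j;\mathcal E_j]\le U_s\pi(\mathcal E_j)/32+o(1)$. Summing over $j$ gives $\Gamma\le\frac{17}{16}U_s+o(1)$, which proves Proposition II.1(i).

## IV. Proof of scalability if $C\le\kappa\le K/(\ln K)^4$

This section proves Proposition II.1(ii). Recall that $N\ge K$. The constants are chosen as follows.

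- Fix $\epsilon=10^{-5}$, $\delta=\epsilon^3$ and $\eta=1/4000$. Any smaller $\epsilon$ would also do.
- Take $K$ and $\kappa$ large in terms of $\epsilon$.
- Put $H=(\ln K)^2$, $p_*=K^{-1/10}$, $\ell=\lceil\epsilon N\rceil$ and $\xi=\lceil2N/(\ln K)^4\rceil$.

Then $2\lambda L\le\xi\le\delta N$ and $K\xi\ge2\kappa N$.

We work with the stationary process on the whole time axis. For a nonempty set $M\subset\mathcal F$, let $r_{A,M}$ be the rate at which peer $A$ obtains its first piece of $M$ from a peer. Both $s_A$ and $r_{A,M}$ are zero when $A$ is absent, and $r_{A,M}$ is zero once $A$ meets $M$. Otherwise
$$r_{A,M}=\frac1n\sum_{B:\,B\cap M\ne\emptyset}\frac{|B\cap M|}{|B\setminus A|}\ \ge\ \frac{X_M}K,\qquad\text{where } X_M=\sum_{l\in M}p_l. \tag{4}$$

Call a time $t$ *regular* if the following hold.

- **(R1)** $n\le2\kappa N$. At most $\epsilon N$ peers arrived in the last $2\sqrt K$ time units, and at most $(1+9\epsilon)N$ in the last $(1+8\epsilon)K$ time units.
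- **(R2)** At least $N/10$ peers have at most $K/8$ pieces, and at least $(1-2\epsilon)N$ peers have at most $(1-\epsilon)K$ pieces.
- **(R3)** At most $\epsilon N$ peers $A$, present or departed, have $\int_{t-2K}^ts_A>(1+\epsilon)K$.
- **(R4)** For each $M$, at most $\epsilon N$ peers $A$, present or departed, have $\int_{t-2K}^tr_{A,M}>H$.

These are properties of the random clocks. They are likely whether or not the swarm is healthy.

**Lemma IV.1.** *For an absolute constant $c_2>0$, all times in $[0,1]$ are regular with probability at least $1-e^{-c_2N}$.*

**Proof.** Poisson tail bounds give (R1).

For (R2), let $\alpha$ be $1/9$ or $1-3\epsilon/2$. Consider the arrivals in $[-\alpha K,0]$ whose abandonment clock does not ring by time 1 and whose contact clock ticks at most $(\alpha+\epsilon/4)K$ times by then. Their number is Poisson with mean at least $(1-\epsilon/10)\alpha N$. Except with probability $e^{-cN}$, the seed acts at most $3N$ times in $[-K,1]$, and so gives more than $\epsilon K/4$ pieces to at most $12N/(\epsilon K)$ peers. The other peers considered are present throughout $[0,1]$ with at most $(\alpha+\epsilon/2)K$ pieces. A Poisson tail bound gives (R2).

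For the last two properties, number the peers present at time $-2K$, and then number later arrivals in order. Except with probability $e^{-cN}$, at most $2\kappa N$ numbers are used by time 1. Fix $\ell$ numbers in this range, which can be done in at most $(2e\kappa/\epsilon)^\ell\le K^{2\ell}$ ways.

These peers make at most $\ell K$ downloads. By Lemma VI.1(a) with $a=\epsilon/2$, the probability that all of them have $\int_{-2K}^1s_A>(1+\epsilon)K$ is at most $e^{-\ell\epsilon^2K/4}$. They make at most $\ell$ first acquisitions from $M$. By the same lemma with $a=1$, the probability that all have $\int_{-2K}^1r_{A,M}>H$ is at most $e^{-\ell H/2}$. A union bound over the choices of numbers and the at most $2^N$ sets $M$ finishes the proof. ∎

Fix a piece $i$. The next lemma shows that a small density of holders keeps the other peers from accumulating. It assumes nothing about the remaining pieces.

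**Lemma IV.2.** *If all times in $[t-2K,t]$ are regular and $p_i\ge p_*$ on $[t-2K,t)$, then $q_i(t)\le(1+11\epsilon)N$.*

**Proof.** Suppose not. By (R1), (R3) and (R4), some peer $A$ is present and lacks $i$ throughout $[t-(1+8\epsilon)K,t]$, and over this interval
$$\int s_A\le(1+\epsilon)K,\qquad\int r_{A,\{i\}}\le H. \tag{5}$$

Divide the interval into slots of length $\sqrt K$. Call a slot $I$, with successor $I'$, *good* if $\int_Ir_{A,\{i\}}\le H/(\epsilon\sqrt K)$ and $A$ receives at most $2\sqrt K/\epsilon$ pieces during $I\cup I'$. Each condition fails for at most $\epsilon\sqrt K$ slots. So at least $(1+6\epsilon)\sqrt K-2$ slots are good.

Let $I$ be good, and let $M$ be the set of pieces that $A$ lacks at the end of $I'$. During $I$, every peer $B$ has $|B\setminus A|\le|B\cap M|+2\sqrt K/\epsilon$. By Cauchy–Schwarz,
$$p_*^2K\le\Big(\int_Ip_i\Big)^2\le\Big(\int_I\frac1n\sum_{B\ni i}\frac1{|B\setminus A|}\Big)\Big(\int_I\frac1n\sum_{B\ni i}|B\setminus A|\Big)\le\frac H{\epsilon\sqrt K}\Big(\int_IX_M+\frac{2K}\epsilon\Big).$$
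Consequently $\int_IX_M/K\ge\epsilon K^{3/10}/H-2/\epsilon>H$. By (4) and (R4), at most $\epsilon N$ peers are present throughout $I$ without a piece of $M$.

A peer that is not useful to $A$ at some time in $I'$ has no piece of $M$. It is either one of those $\epsilon N$ peers or arrived after $I$ began. By (R1) and (R2), $s_A\ge1-3\epsilon$ throughout $I'$. Summing over good slots,
$$\int s_A\ge(1-3\epsilon)\big((1+6\epsilon)K-2\sqrt K\big)>(1+\epsilon)K,$$
which contradicts (5). ∎

Conversely, when few peers lack piece $i$, its holders tend to multiply. Give a holder with $k$ pieces the *value*
$$w(k)=K-k+\tfrac1{10}(K/4-k)^+ .$$
Let $R$ be the sum of the $\ell$ largest values among holders of $i$, or of all their values if $x_i<\ell$. The truncation keeps a large group of nearly finished holders from dominating the drift. The jumps of $R$ are at most $2K$, and $x_i\ge R/(2K)$.

**Lemma IV.3.** *In any state satisfying (R2), $q_i\le(1+11\epsilon)N$ and $R\le\delta KN$,*
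$$Q^+R\ge(1+\eta)Q^-R+\eta\min\{x_i,\ell\}.$$

**Proof.** Let $x'$ be the number of holders counted in $R$ that have fewer than $K/4$ pieces. Each holder receives pieces at rate at most $1+U_s/n\le1+2/K$. It loses value through abandonment at mean rate at most $2K\theta=2/\kappa$. Hence
$$Q^-R\le b:=(1+\epsilon)\big(\min\{x_i,\ell\}+x'/10\big).$$
It suffices to show $Q^+R\ge(1+2\eta)b$.

Since $R\le\epsilon^3KN$, at most $\epsilon^2N$ holders lack $\epsilon K$ or more pieces. By (R2), at least $(1-3\epsilon)N$ nonholders $A$ have $m_A\ge\epsilon K$, and at least $N/11$ of these have $|A|\le K/8$.

When such a peer obtains $i$, it displaces from $R$ a value of at most $R/\ell\le\epsilon^2K$. So $R$ rises by at least $(1-2\epsilon)m_A$, and by a further $K/90$ if $|A|\le K/8$.

The peer $A$ obtains $i$ from a given holder $B$ at rate $1/(n|B\setminus A|)$, and $|B\setminus A|\le\min\{m_A,|B|\}$. The pair $(A,B)$ therefore contributes at least $1-2\epsilon$ to $nQ^+R$. It contributes a further $1/90$ if $|A|\le K/8$, and a further $2$ if in addition $|B|<K/4$. Summing over pairs,
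$$Q^+R\ge\frac Nn\Big[\Big(1-5\epsilon+\frac1{990}\Big)x_i+\frac2{11}x'\Big]. \tag{6}$$

If $x_i\le2\ell$, then $n\le(1+14\epsilon)N$, and (6) gives $Q^+R\ge(1+2\eta)b$. If $x_i>2\ell$, then $x_i/n\ge2\ell/((1+14\epsilon)N)$. In that case $Q^+R\ge1.9\ell$, while $b\le1.2\ell$. ∎

Let $\sigma$ be the infimum of the irregular times in $[0,\infty)$. Call $t\in[2K,\sigma)$ *ready* if $p_i\ge p_*$ throughout $[t-2K,t]$. At a ready time Lemma IV.2 applies, and so does Lemma IV.3 if $R\le\delta KN$. We also have:

> **(P)** After a ready time, all times before $\sigma$ are ready for as long as $R$ stays above $K\xi/2$.

Indeed, at the first time with $p_i<p_*$, Lemma IV.2 would still give $q_i\le2N$. Together with $x_i\ge\xi/4$, this gives $p_i>p_*$, a contradiction.

It remains to rescue piece $i$ from an arbitrary state.

**Lemma IV.4.** *Let $t_0\ge0$. Given the past up to $t_0$, with probability at least $\min\{1,U_s\}\,e^{-CN/\ln K}$ either $\sigma\le t_0+N^2$ or some time in $[t_0,t_0+N^2]$ is ready and has $R\ge\delta KN$.*

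**Proof.** Reaching $\sigma$ counts as success, so each estimate below may assume (R1) and (R2).

A *boost* forces transfers of piece $i$ to peers with at most $K/8$ pieces, until at least $2\xi$ holders have at most $K/8+1$ pieces. Until then, at least $N/11$ peers are eligible. The desired transitions thus have rate at least $(x_i+U_s)/(22\kappa K)$, and by (2) each step has probability at least $(x_i+U_s)/(K^4N)$. Each step raises $x_i$ by one. Hence a boost has probability at least
$$\min\{1,U_s\}\,\frac{(2\xi-1)!}{(K^4N)^{2\xi}}\ge\min\{1,U_s\}\,e^{-C\xi\ln K}.$$
The factor $\min\{1,U_s\}$ is unnecessary if there is already a holder.

A *round* is a boost followed by $\lfloor K/(2L)\rfloor$ blocks of unforced evolution. These blocks last between $K/3$ and $K/2$ in total. To leave during them, one of the $2\xi$ holders must abandon or receive more than $3K/4$ pieces, which has probability at most $1/\kappa$. By Markov's inequality, at least $\xi$ of them stay, except with probability $2/\kappa$.

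While they stay, the class of types lacking $i$ is $\xi$-supported. It has $q_i\le K\xi$ members. By Lemma II.2 and a union bound, with probability at least $1/2$ these holders stay, every block of the round has at most $\xi$ arrivals, and the weight of this class obeys
$$W(\text{end of block})\le\Big(1-\frac1{20K}\Big)W(\text{start of block})+5NL .$$
For a block starting with $q_i<\xi$, this follows from the bound on arrivals alone.

Boosts only decrease $W$, and initially $W\le K^2N$. So after $20K\ln K$ blocks, $W\le101KNL$ at all block boundaries. From then on $q_i\le102NL$ and $x_i\ge\xi$ at all times, so $p_i\ge p_*$. Six more rounds and a final boost produce a ready time with $R\ge K\xi$.

At most $C(\ln K)^2$ rounds are used. They take less than $N^2/2$ time, and their probability is at least
$$\min\{1,U_s\}\,e^{-C\xi(\ln K)^3}\ge\min\{1,U_s\}\,e^{-CN/\ln K}.$$

Now let the process run until $R\le K\xi/2$, or $R\ge\delta KN$, or time $\sigma$. By (P), Lemma IV.3 applies until then. By Lemma VI.2(a), the first outcome has probability at most $e^{-\eta\xi/16}\le1/4$. Also $QR\ge\eta\xi/4$, so the mean running time is at most $CKN/\xi\le CK(\ln K)^4$. It exceeds $N^2/2$ with probability at most $1/4$. ∎

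**All pieces are plentiful.** By (P) and Lemmas IV.3 and VI.2(b), there is $c_3>0$ with the following property. The probability that a ready time with $R\ge\delta KN$ is followed, before $\sigma$ and by time $T$, by a time with $R\le\delta KN/2$ is at most $5\kappa NTe^{-c_3N}$.

Let $c_4=\min\{c_2,c_3\}/2$ and $T=e^{c_4N}$, and assume $U_s\ge e^{-c_4N/4}$. By Lemma IV.1, $P\{\sigma\le T\}\le(T+1)e^{-c_2N}$. Apply Lemma IV.4 on $\lfloor T/N^2\rfloor$ successive intervals. The probability that all attempts fail is at most $e^{-N}$.

So, except with probability $e^{-cN}$, time $T$ is ready and $R(T)>\delta KN/2$. Then $x_i\ge\delta N/4$ and $q_i\le2N$, whence $p_i\ge\delta_0:=\delta/9$. The state at time $T$ has law $\pi$. A union bound over the $K\le N$ pieces gives
$$\pi(\mathcal G^c)\le e^{-cN},\qquad\text{where }\mathcal G=\{p_l\ge\delta_0\text{ for all }l\}. \tag{7}$$

**The sojourn time.** For a set $M$ of $m$ pieces, let $a_M$ be the number of peers with no piece of $M$. It increases only through arrivals. On $\mathcal G$, by (4), it decreases at rate at least $a_M\delta_0m/K$. Balancing the equilibrium flows between levels $k$ and $k+1$ gives
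$$(k+1)\frac{\delta_0m}K\,\pi(a_M=k+1,\ \mathcal G)\le\lambda\,\pi(a_M=k).$$
For $k\ge k_m:=\lceil2N/(\delta_0m)\rceil$, summation yields $\pi(a_M\ge k+1)\le\frac12\pi(a_M\ge k)+\pi(\mathcal G^c)$. Therefore
$$\pi(a_M\ge k_m+r)\le2^{-r}+2e^{-cN}.$$

Let $m_*=\min\{K,\lfloor\sqrt{N/\ln K}\rfloor\}$. For $m\le m_*$ take $r=\lceil15m\ln K\rceil\le16N/m$, and sum over the at most $K^m$ sets of size $m$. Together with (7) and Lemma IV.1, this gives a set $\mathcal G'\subset\mathcal G$ with $\pi(\mathcal G')\ge1-K^{-8}$ on which $n\ge N/2$ and
$$a_M\le CN/|M|\quad\text{whenever }1\le|M|\le m_*.$$

On $\mathcal G'$, every peer has $s_A\ge\delta_0$ and $1-s_A=a_{\mathcal F\setminus A}/n\le C/\min\{m_A,m_*\}$. Hence
$$1\le s_A\Big(1+\frac C{\min\{m_A,m_*\}}\Big).$$
Each peer makes at most one download while lacking exactly $m$ pieces, so $E_\pi\big[\sum_{A:\,m_A=m}s_A\big]\le\lambda$. Summing the last display over peers,
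$$E_\pi[n;\mathcal G']\le\lambda\sum_{m=1}^K\Big(1+\frac C{\min\{m,m_*\}}\Big)\le\lambda\Big(K+C\ln K+\frac{CK}{m_*}\Big).$$
By Cauchy–Schwarz, the complement of $\mathcal G'$ contributes at most $2\kappa NK^{-4}\le\lambda$.

This proves the first bound in (1). For large $K$ it gives $\bar T\le2K$, so $\Gamma=\lambda(1-\theta\bar T)\ge\lambda(1-2/\kappa)$. Proposition II.1(ii) is proved.

## V. Generalization and Discussion

### A. General Piece Selection Policies

Part (i) covers all useful policies, but part (ii) cannot. Under sequential selection, peers in equilibrium hold initial segments of the file. The last piece then comes only from the seed, so $\Gamma\le U_s$ for every $\theta$. Piece selection does not affect the stability region in [2], but below the patience threshold it can decide the throughput.

Part (ii) does tolerate a bias toward rare pieces. For $d\ge1$, let $\varphi(p)=\max\{1/d,\,1-dp\}$. Call a useful policy *$d$-fair* if it selects each piece $l\in B\setminus A$ with probability at least $\varphi(p_l)/|B\setminus A|$, where $B=\mathcal F$ for the seed. For example, selecting with probability proportional to $e^{-\beta p_l}$, where $\beta\ge0$, is $e^\beta$-fair.

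Under such a policy, the rate bounds used in Lemma IV.2, in the boosts, and for $a_M$ lose at most a factor $d$. This changes only constants.

The right side of (6) is multiplied by $\varphi(p_i)$. If $x_i\le2\ell$, this factor is at least $1-3d\epsilon$. If $x_i>2\ell$, then $p_i\ge p':=2\ell/((1+14\epsilon)N)$, and
$$p_i\varphi(p_i)\ge\min\{p'(1-dp'),\,1/(2d^2)\}.$$
Both cases of Lemma IV.3 therefore hold once $\epsilon$ is small in terms of $d$. This proves the following.

**Proposition V.1.** *Proposition II.1(ii) holds for every $d$-fair policy, with constants depending only on $d$.*

### B. Network Coding

Under random linear coding over $\mathbb F_q$, as formulated in [2], a type is a subspace of $\mathbb F_q^K$ and $|A|$ is its dimension. An uploader sends a uniform vector from its subspace. A contact with a useful peer raises the dimension with probability at least $\beta=1-1/q\ge1/2$. Hence Lemma II.2 holds with $L$ doubled.

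Following Haeupler [15], say that a peer *holds* a nonzero linear functional $i$ if $i$ does not vanish on its subspace. A nonholder acquires $i$ from a given holder at rate $\beta/n$, and from the seed at rate $\beta U_s/n$. These exceed the lower bounds used in Lemmas IV.3 and IV.4.

Keep (R4) only for the acquisition of $i$, whose rate from peers is $\beta p_i$, and drop (R3). Under the hypotheses of Lemma IV.2, a nonholder that has been present for time $2\sqrt K$ has integrated acquisition rate above $H$. So (R1) and (R4) give the stronger conclusion $q_i\le2\epsilon N$.

The argument leading to (7) now gives $\pi(p_i<1-3\epsilon)\le e^{-cN}$ for each $i$. If $\lambda\ge C\ln q$, we may sum over all $q^K$ functionals. On the resulting event every peer gains dimension at rate at least $\beta(1-3\epsilon)$. The mean total rate of such gains is at most $\lambda K$, so $\bar T\le K/(\beta(1-3\epsilon))+1$. Since $\epsilon$ may be taken arbitrarily small, we have the following.

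**Proposition V.2.** *For each $\gamma>0$ there are $C,c>0$ with the following property. If the parameters satisfy the conditions of Proposition II.1(ii) with these constants and $\lambda\ge C\mu\ln q$, then random linear coding gives $\mu\bar T\le(1+\gamma)K/(1-1/q)$.*

### C. Returning Peers

The losses can be removed. Suppose that each abandoning peer joins a waiting list. While the list is nonempty, a tracker readmits listed peers at total rate $\nu$, and they start again with no pieces. Selection is random useful, and the tracker uses no information about pieces.

**Proposition V.3.** *Suppose the conditions of Proposition II.1(ii) hold with $\lambda+\nu$ in place of $\lambda$, and $\nu>2(\lambda+\nu)/\kappa$. Then the swarm and the list together are positive recurrent, and every peer eventually obtains the file. For $K$ and $\kappa$ as in that proposition and any $\lambda,\mu,U_s>0$, these conditions hold for all large $\nu$.*

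**Proof.** Let $Q'$ be the generator of the model of Section II with arrival rate $\lambda+\nu$. By (1), its equilibrium abandonment rate $\alpha$ is less than $\nu$. For that model, let $\tau$ be the hitting time of the empty state and put
$$g(\mathbf x)=E_{\mathbf x}\int_0^\tau(\theta n-\alpha)\,dt .$$
First-step analysis, with the regenerative cycle formula at the empty state, gives $Q'g=\alpha-\theta n$. Comparison with the $M/M/\infty$ queue gives $|g|\le C'(1+n)$, where $C'$ denotes constants depending on all parameters. With either arrival rate, the drift of $n^2$ is at most $C'-\theta n^2$.

Let $k$ be the length of the list, and let $V=k+g+an^2$ with $a>0$. When $k>0$, the drift of $V$ is at most $\alpha-\nu+aC'$, which is negative for small $a$. When $k=0$, it is at most $C'(1+n)-a\theta n^2$.

The chain is irreducible. The function $V$ is bounded below, has finite sublevel sets, and has drift below a negative constant outside a finite set. These are the hypotheses of the Foster–Lyapunov criterion for positive recurrence [2, Appendix]. In particular the whole system empties infinitely often, and peers leave it only by completing. ∎

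### D. The Critical Window

The range $K/(\ln K)^4<\kappa<K(\ln K)^3$ remains open. So does part (ii) for strict rarest first, which is not $d$-fair.

The constants are very large, so the propositions give no numerical guarantee for practical file sizes. They also concern equilibrium, which may be approached slowly. The proof bounds the time to recover from a one club only by a quantity exponential in $N/\ln K$, even when $U_s\ge\mu$.

## VI. Appendix

### A. Two bounds for counting processes

**Lemma VI.1.** *Let $u$ be a counting process with $u(0)=0$ and intensity $r$.*

*(a) For $a>0$,*
$$P\Big\{u(t)\le k,\ \int_0^tr\ge y\Big\}\le\exp\big(ak-(1-e^{-a})y\big).$$

*(b) Let $\xi\ge1$, $K\ge4$ and $L=101\ln K$. If $r\ge(\xi+u)/50$ and $u<K\xi/10$ before a stopping time $\zeta$, then $P\{\zeta>L\}\le e^{-\xi/100}$.*

**Proof.** For (a), apply Markov's inequality to the supermartingale $\exp\big(-au(t)+(1-e^{-a})\int_0^tr\big)$.

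For (b), put
$$f(u)=\prod_{k=0}^{u-1}\Big(1-\frac{\xi}{2(\xi+k)}\Big).$$
Then $e^{\xi t/100}f(u(t))$, stopped at $\zeta$, is a supermartingale. For $u<K\xi/10$,
$$-\ln f(u)\le\sum_{k<u}\frac\xi{\xi+k}\le\xi\big(1+\ln(1+K/10)\big)\le\xi\ln K .$$
Hence $P\{\zeta>L\}\le e^{\xi\ln K-\xi L/100}\le e^{-\xi/100}$. ∎

### B. A barrier bound

**Lemma VI.2.** *Let $Z$ be a function of the state with jumps of size at most $J$. Let $0<\eta\le1$ and $z_1<z_2$, and let $\sigma$ be a stopping time. Suppose $Q^+Z\ge(1+\eta)Q^-Z$ at all times before $\sigma$ at which $z_1<Z<z_2$. Put $\beta=\eta/(4J)$.*

*(a) If $Z$ starts at $z\in(z_1,z_2)$, the probability that its first exit from this interval is downward and occurs by time $\sigma$ is at most $e^{-\beta(z-z_1)}$.*

*(b) If $Z$ starts at or above $z_2$, the probability that $Z\le z_1$ at some time up to $\min\{\sigma,T\}$ is at most $\Lambda\, e^{-\beta(z_2-z_1-J)}$, where $\Lambda$ is the mean number of transitions in $[0,T]$.*

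*The starting time may be a stopping time.*

**Proof.** For $0\le d\le J$ we have $1-e^{-\beta d}\ge(1-\eta/8)\beta d$ and $e^{\beta d}-1\le(1+\eta/4)\beta d$. Also $(1+\eta)(1-\eta/8)\ge1+\eta/4$. Thus $e^{-\beta Z}$ is a supermartingale until $\sigma$ or the exit from the interval, and optional stopping gives (a).

For (b), each transition that takes $Z$ below $z_2$ lands at or above $z_2-J$. Apply (a) after each such transition and sum. ∎
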